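# A Short Proof of Optimal Sequential Maximization

Claude

*Autonomous unpublished manuscript*

## One Symmetry is Enough!

### Abstract

Falahatgar, Orlitsky, and Pichapati (2020) showed that when an unknown number $n$ of candidates arrive in random order, an $\epsilon$-maximum can be found with probability $\ge 1-\delta$ using $\mathcal O\big(\frac{n}{\epsilon^2}\ln\frac1\delta\big)$ queries, without ever recalling a candidate. Their theorem covers both traditional bandits and dueling bandits with strong stochastic transitivity. We give a short proof of both parts, for the same algorithms.

The proof draws all responses in advance and summarizes them by a score. An interview can run long only if the candidate outscores all of the first $m$ arrivals, for a large $m$. By symmetry, this has probability at most $1/(m+1)$. Hoeffding's and Markov's inequalities do the rest.

## 1. Introduction

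Choosing a nearly best alternative from noisy observations is a basic task in learning. In the *multi-armed bandit* formulation, $\mathcal O\big(\frac{n}{\epsilon^2}\ln\frac1\delta\big)$ observations suffice to find an alternative within $\epsilon$ of the best of $n$, with probability $\ge1-\delta$ (Even-Dar et al., 2006). This order cannot be improved (Mannor & Tsitsiklis, 2004).

The classical algorithms revisit promising alternatives many times. If the alternatives are job candidates, each visit is another interview. Falahatgar, Orlitsky, and Pichapati (2020), henceforth FOP, attained the same bound with one interview per candidate.

Their algorithms are simple, but counting the queries is delicate. The length of an interview depends on a threshold, which in turn depends on all earlier interviews. We show that the distribution of this threshold never has to be studied.

Throughout, $0<\epsilon,\delta<1/4$, as in FOP.

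### 1.1. Traditional bandits sequential maximization

Each candidate $c$ has an unknown value $v_c\in[0,1]$, and each query to $c$ returns an independent Bernoulli$(v_c)$ response. Candidates arrive in uniformly random order, their number $n$ is unknown, and a candidate cannot be queried once its interview ends. The goal is to output an *$\epsilon$-maximum*, a candidate $a$ with $v_a\ge\max_c v_c-\epsilon$.

FOP analyze their algorithm OPTIMAL-SEQUENTIAL through majorization lemmas and a three-parameter family of threshold quantiles. They show that the threshold soon exceeds a suitable quantile, count the candidates that can still pass it, and tune the parameters at each scale. The cases $\delta<200/n^{1/3}$ and $\delta>200/n^{1/3}$ are treated separately.

Other streaming algorithms allow any arrival order. Assadi & Wang (2020) store one candidate, which they query again, and assume a known gap between the two best values. Maiti et al. (2021) store $\mathcal O(\log^* n)$ candidates. The closest work is that of Jin et al. (2021), who achieve the optimal expected number of queries with one interview per candidate. They use a randomized acceptance margin and a counter that restarts after each acceptance, and their correctness proof alone needs a case analysis over classes of values. Their query bound is stronger than FOP's in allowing any order, and we do not reprove that extension.

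**Questions** Is there a direct reason why random order makes the query complexity linear? Does one argument cover all $n$ and $\delta$?

**Results** Lemma 1 gives such a reason. From it we derive Theorems 2 and 3, which contain Theorems 10, 11, and 15 of FOP. The proof uses no quantiles, no majorization, no concentration bound for the arrival order, and no case split on $\delta$. It also gives explicit constants and bounds the expected number of queries.

**General Models** The responses enter the proof through a single tail bound. Hence the same proof covers all bounded response distributions (Appendix A.3).

### 1.2. Dueling bandits sequential maximization

Here the algorithm keeps one candidate in a buffer. It compares each newcomer with that candidate as often as it wishes, and then dismisses one of the two for good. Candidate $c$ wins each comparison against $a$ independently with probability $p_{c,a}=1-p_{a,c}$, and we set $p_{c,c}=1/2$. An *$\epsilon$-maximum* is a candidate $a$ with $p_{a,c}\ge1/2-\epsilon$ for all $c$.

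The model has *Strong Stochastic Transitivity (SST)*. That is, there is an unknown ranking $\succ$ such that $p_{x,y}\ge1/2$ whenever $x\succ y$, and $p_{x,z}\ge\max(p_{x,y},p_{y,z})$ whenever $x\succ y\succ z$.

Under SST, Falahatgar et al. (2017) gave an optimal algorithm that knows $n$ and is not sequential. FOP matched its complexity with the sequential algorithm OPT-AGNOSTIC-SEQ. Their proof carries out a second quantile analysis, with its own parameter choices and case split.

**Questions** Can one argument serve both kinds of bandits?

**Results** Theorem 6, which is Theorem 18 of FOP with an explicit constant, also follows from Lemma 1. The rank of the buffered candidate plays the role of the threshold.

The algorithms and the asymmetric union bounds behind their correctness are due to FOP. So are the use of monotonicity and the intuition that early arrivals raise the threshold for later ones. Drawing responses in advance is standard (Lattimore & Szepesvári, 2020). The $1/(m+1)$ symmetry is familiar from the theory of records (Rényi, 1962) and from sampling lemmas (Gärtner & Welzl, 2001). Our contribution is the choice of scores that makes this symmetry apply directly.

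**Outline** Section 2 proves the main lemma and applies it to traditional bandits. Section 3 applies it to dueling bandits, and Section 4 concludes. The remaining proofs appear in full in the Appendix. They assume no result of FOP.

## 2. Traditional Multi-armed bandits

### 2.1. Preliminaries

We write $c_i$ for the $i$th candidate interviewed, and call the currently selected candidate the *anchor*. The output is the final anchor.

We use the inequality of Hoeffding (1963). If $\bar X$ is the average of $N$ independent $[0,1]$-valued variables with mean $p$, then for $x>0$,

$$\Pr(\bar X\ge p+x)\le e^{-2Nx^2}\qquad\text{and}\qquad \Pr(\bar X\le p-x)\le e^{-2Nx^2}.$$

### 2.2. Properties of Sequential Maximization

Once their responses are drawn in advance, both of FOP's algorithms take the following form, which we call a *threshold process*.

There are integer *checkpoints* $k\ge k_0$ and fixed limits $k_0\le K_1\le K_2\le\cdots$ tending to infinity. Each candidate $c$ has real *scores*

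$$s_{k_0}(c)\ge s_{k_0+1}(c)\ge\cdots,$$

and the process maintains a *threshold* $\theta$. Candidate $c_i$ goes through checkpoints $k_0,\dots,K_i$ in turn.

- At the first $k$ with $s_k(c_i)<\theta$, it is *dismissed* and $\theta$ is unchanged.
- If there is no such $k\le K_i$, it is *accepted* as the new anchor and $\theta$ is reset.

A run is *regular* if every accepted $c_i$ resets $\theta$ to a value strictly greater than $s_{K_i}(c_i)$. Let $m_k$ be the number of integers $j\ge1$ with $K_j\le k$.

**Lemma 1.** *(i) In a regular run, $\theta$ never decreases, and $\theta>s_{K_j}(c_j)$ at all times after the $j$th interview.*

*(ii) If the arrival order is uniformly random and independent of the scores, then for every position $i$ and checkpoint $k$,*

$$\Pr(\text{the run is regular and } c_i \text{ is queried beyond checkpoint } k)\le\frac1{m_k+1}.$$

*Proof.* (i) If $c_j$ is dismissed at checkpoint $k$, then $\theta>s_k(c_j)\ge s_{K_j}(c_j)$. If it is accepted, then $\theta$ moves from at most $s_{K_j}(c_j)$ to above it. In neither case does $\theta$ decrease.

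(ii) Suppose the event occurs. Then $K_i>k$, so $i>m_k$. By (i), the threshold $\theta$ that $c_i$ faces satisfies

$$s_k(c_i)\ \ge\ \theta\ >\ s_{K_j}(c_j)\ \ge\ s_k(c_j)\qquad\text{for all } j\le m_k .$$

So the event implies that, among positions $1,\dots,m_k$ and $i$, position $i$ holds the strictly largest value of $s_k$. Given the scores, each of these $m_k+1$ positions is equally likely to do so, and at most one does. □

### 2.3. OPTIMAL-SEQUENTIAL

We state FOP's algorithm with its subroutine written inline. Let

$$b=\Big\lceil\frac8{\epsilon^2}\Big\rceil,\qquad k_0=1+\Big\lceil\ln\frac4\delta\Big\rceil,\qquad K_i=\Big\lceil\ln\frac{16i^2}\delta\Big\rceil,$$

and let $\hat v_k(c)$ be the average of the first $kb$ responses of $c$.

> **Algorithm 1** OPTIMAL-SEQUENTIAL (O-S)
>
> Start with $\theta\leftarrow-\infty$. For each arriving candidate $c_i$:
>
> 1. For $k=k_0,\dots,K_i$, query $c_i$ until it has given $kb$ responses in total. If $\hat v_k(c_i)<\theta$, dismiss it and end the interview.
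> 2. If $c_i$ was not dismissed, make it the anchor and set $\theta\leftarrow\hat v_{K_i}(c_i)+\epsilon/2$.
>
> Return the anchor.

For the analysis, draw an infinite sequence of responses for every candidate, independently of the arrival order. Define

$$s_k(c)=\min_{k_0\le l\le k}\hat v_l(c).$$

With these scores O-S is a threshold process. Every run is regular, because $\hat v_{K_i}(c_i)+\epsilon/2>s_{K_i}(c_i)$. Also, by Hoeffding's inequality,

$$\Pr\big(\hat v_k(c)\ge v_c+\epsilon/4\big)\le e^{-k},\qquad \Pr\big(\hat v_k(c)\le v_c-\epsilon/4\big)\le e^{-k}.\tag{1}$$

#### 2.3.1. Correctness Proof

By Lemma 1(i), the final threshold exceeds the score of the best candidate. So it suffices that this score is not too low and that no anchor's estimate is too high. Both follow from (1).

**Theorem 2.** *For every fixed arrival order, w.p. $\ge1-\delta/2$, O-S outputs an $\epsilon$-maximum.*

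#### 2.3.2. Query Analysis

Here $m_k$ grows exponentially in $k$. By Lemma 1(ii), the length of each interview therefore has a geometric tail, which we sum.

**Theorem 3.** *O-S always uses $\mathcal O\big(\frac n{\epsilon^2}\ln\frac n\delta\big)$ queries. Under uniformly random order, both in expectation and w.p. $\ge1-\delta/2$, the number of queries is at most*

$$n\Big\lceil\frac8{\epsilon^2}\Big\rceil\Big(\Big\lceil3\ln\frac8\delta\Big\rceil+1\Big)=\mathcal O\Big(\frac n{\epsilon^2}\ln\frac1\delta\Big).$$

Hence w.p. $\ge1-\delta$, O-S is correct and meets this bound.

## 3. Dueling Bandits Sequential Maximization

### 3.1. Tools

For the analysis, name the candidates $1,\dots,n$ from worst to best. Then for every $c$,

$$p_{c,a}\ge p_{c,a'}\qquad\text{whenever } a<a'.\tag{2}$$

Indeed, if $a'<c$, this is SST. If $a\le c\le a'$, then $p_{c,a}\ge1/2\ge p_{c,a'}$. If $c<a$, it is the SST inequality $p_{a',c}\ge p_{a,c}$.

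FOP use the test COMPARE of Falahatgar et al. (2017). For a challenger $c$, an anchor $a$, and an error level $\eta$, let

$$N=\Big\lfloor\frac2{\epsilon^2}\ln\frac2\eta\Big\rfloor+1,\qquad r_u=\sqrt{\frac1{2u}\ln\frac{4u^2}\eta},$$

and let $\hat p_u$ be the fraction of the first $u$ comparisons won by $c$. The test stops at the first $u\ge1$ with $\big|\hat p_u-\frac{1+\epsilon}2\big|>r_u$ or $u=N$. The challenger *passes* if $\hat p_u>\frac{1+\epsilon}2$ at that time, and *fails* otherwise.

We need the known error bound for this test, which we reprove, and its monotonicity.

**Lemma 4.** *(i) If $p_{c,a}\le1/2$, then $c$ passes w.p. $\le\eta$. If $p_{c,a}\ge1/2+\epsilon$, then $c$ fails w.p. $\le\eta$.*

*(ii) In a sequence of $N$ outcomes, changing losses of $c$ into wins cannot turn a pass into a failure.*

### 3.2. Optimal Agnostic Sequential Maximization

In this section the checkpoints are rounds of COMPARE, starting at $k_0=0$. Let

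$$\eta_k=\delta^{2^k+1}/8,\qquad K_i=\min\{k\ge1:\ \delta^{2^k}\le1/i^2\}.$$

The following algorithm combines Algorithms 3 and 4 of FOP.

> **Algorithm 2** OPT-AGNOSTIC-SEQ
>
> Make the first arrival, $c_0$, the anchor. For each later arrival $c_i$, $i=1,2,\dots$:
>
> 1. In rounds $k=0,\dots,K_i$, run COMPARE on $c_i$ and the anchor, with fresh comparisons and error level $\eta_k$. If $c_i$ fails, dismiss it and end the interview.
> 2. If $c_i$ was not dismissed, make it the anchor.
>
> Return the anchor.

To define scores, draw independent uniform $[0,1]$ variables $U_{c,k,u}$, independently of the arrival order. Let challenger $c$ win the $u$th comparison of round $k$ against anchor $a$ exactly when $U_{c,k,u}\le p_{c,a}$. Each candidate is a challenger at most once, so no variable is used twice in a run, and the run has the correct distribution.

These variables determine how $c$ would fare against *every* $a\in\{1,\dots,n\}$, including $a=c$. Define

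$$s_k(c)=\text{the largest } a \text{ against which } c \text{ would pass all of rounds } 0,\dots,k,$$

or $0$ if there is none. This is nonincreasing in $k$. By (2) and Lemma 4(ii), $c$ passes rounds $0,\dots,k$ against $a$ exactly when $s_k(c)\ge a$. Thus, given $c_0$, the algorithm is a threshold process on the other $n-1$ candidates, and $\theta$ is the anchor itself.

Regularity can fail only if some challenger would pass its last round against itself, which is unlikely.

**Lemma 5.** *For every fixed arrival order, the run is regular w.p. $\ge1-\delta/4$.*

As before, Lemma 1(i) now gives correctness and Lemma 1(ii) gives the complexity.

**Theorem 6.** *Under SST and uniformly random order, w.p. $\ge1-\delta$, OPT-AGNOSTIC-SEQ outputs an $\epsilon$-maximum and uses at most $155\,\frac n{\epsilon^2}\ln\frac1\delta$ comparisons.*

## 4. Conclusion and Future Work

Both of FOP's sequential maximization results follow from one observation: a candidate with a long interview must outscore all the early arrivals. Neither algorithm uses $n$, so the guarantees also hold for each fixed prefix of an infinite exchangeable stream. Random order enters only through Lemma 1(ii). It would be interesting to find an equally short argument that covers both kinds of bandits under arbitrary order.

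## References

Assadi, S. and Wang, C. Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. In *Symposium on Theory of Computing*, 2020. arXiv:2004.04666.

Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

Falahatgar, M., Hao, Y., Orlitsky, A., Pichapati, V., and Ravindrakumar, V. Maxing and ranking with few assumptions. In *Advances in Neural Information Processing Systems*, pp. 7060–7070, 2017.

Falahatgar, M., Orlitsky, A., and Pichapati, V. Optimal sequential maximization: One interview is enough! In *International Conference on Machine Learning*, PMLR 119, 2020.

Gärtner, B. and Welzl, E. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25:569–590, 2001.

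Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Jin, T., Huang, K., Tang, J., and Xiao, X. Optimal streaming algorithms for multi-armed bandits. In *International Conference on Machine Learning*, PMLR 139, pp. 5045–5054, 2021. Corrected version: arXiv:2410.17835.

Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

Maiti, A., Patil, V., and Khan, A. Multi-armed bandits with bounded arm-memory: Near-optimal guarantees for best-arm identification and regret minimization. In *Advances in Neural Information Processing Systems*, 2021.

Mannor, S. and Tsitsiklis, J. N. The sample complexity of exploration in the multi-armed bandit problem. *Journal of Machine Learning Research*, 5:623–648, 2004.

Rényi, A. Théorie des éléments saillants d'une suite d'observations. *Annales de la Faculté des Sciences de l'Université de Clermont*, 8:7–13, 1962.

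## A. Traditional bandits Maximization

### A.1. Proof of Theorem 2

*Proof.* Let $c_j$ be a best candidate. Consider the event that

$$\hat v_{K_i}(c_i)<v_{c_i}+\epsilon/4\ \text{ for all } i,\qquad \hat v_k(c_j)>v_{c_j}-\epsilon/4\ \text{ for all } k\ge k_0 .$$

By (1) and the union bound, it fails with probability at most

$$\sum_{i\ge1}e^{-K_i}+\sum_{k\ge k_0}e^{-k}\le\sum_{i\ge1}\frac\delta{16i^2}+\frac{\delta}{4(e-1)}<\frac\delta2 .$$

On this event, by Lemma 1(i), the final anchor $a$ and the final threshold $\theta$ satisfy

$$v_a+3\epsilon/4>\theta>s_{K_j}(c_j)>v_{c_j}-\epsilon/4 .$$

Hence $a$ is an $\epsilon$-maximum. □

### A.2. Proof of Theorem 3

*Proof.* No candidate is queried more than $bK_n$ times, which gives the first claim.

Let $h=\lceil3\ln(8/\delta)\rceil\ge k_0$. Let $Z$ count the pairs $(i,k)$ with $k\ge h$ such that $c_i$ is queried beyond checkpoint $k$. The total number of queries is at most $b(nh+Z)$.

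We have $K_j\le k$ exactly when $j\le\sqrt{\delta e^k}/4$, so $m_k+1>\sqrt{\delta e^k}/4$. Since every run is regular, Lemma 1(ii) gives

$$\mathbb E Z\le n\sum_{k\ge h}\frac{4e^{-k/2}}{\sqrt\delta}\le\frac{4n\delta}{8^{3/2}(1-e^{-1/2})}<\frac{n\delta}2 .$$

In particular $\mathbb EZ\le n$, and by Markov's inequality $Z\le n$ w.p. $\ge1-\delta/2$. □

### A.3. General Models

The two proofs above use the response distributions only through (1). They therefore hold unchanged for any distributions on $[0,1]$, with $v_c$ the mean.

For responses in $[0,M]$ with variance at most $V$, Bernstein's inequality states that an average of $N$ responses deviates from its mean by at least $x$ in a given direction w.p. at most $\exp\big(-Nx^2/(2V+2Mx/3)\big)$. So (1) holds with $b=\lceil(32V+3M\epsilon)/\epsilon^2\rceil$. Theorems 2 and 3 follow, with query bounds $nbK_n$ and $nb(h+1)$.

## B. Dueling bandits Maximization

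### B.1. Proof of Lemma 4

*Proof.* (i) In either case, an error requires $\hat p_u$ to deviate from $p_{c,a}$ in one specified direction, by at least $r_u$ for some $u$ or by at least $\epsilon/2$ for $u=N$. By Hoeffding's inequality, this has probability at most

$$\sum_{u\ge1}\frac\eta{4u^2}+e^{-N\epsilon^2/2}\le\eta .$$

(ii) Suppose the original sequence passes at time $\tau$. The change lowers no $\hat p_u$, so the new sequence cannot fail before $\tau$. If it has not passed earlier, it stops and passes at $\tau$. □

### B.2. Proof of Lemma 5

*Proof.* Accepting $c_i$ resets $\theta$ to $c_i$. So the run is regular unless $s_{K_i}(c_i)\ge c_i$ for some $i$. This inequality implies that $c_i$ would pass round $K_i$ against itself. As $p_{c_i,c_i}=1/2$, Lemma 4(i) bounds its probability by $\eta_{K_i}\le\delta/(8i^2)$. These bounds sum to less than $\delta/4$. □

### B.3. Proof of Theorem 6

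*Proof.* We first show correctness. Call $a$ *bad* if $p_{n,a}>1/2+\epsilon$. If $a$ is not bad, it is an $\epsilon$-maximum, since by (2), $p_{a,c}\ge p_{a,n}\ge1/2-\epsilon$ for all $c$. So assume that a bad candidate exists, and let $w$ be the largest one.

By Lemma 4(i), candidate $n$ would pass every round against $w$, except with probability $\sum_{k\ge0}\eta_k\le\delta/4$. Suppose it would, and that the run is regular. We apply Lemma 1(i). If $n=c_0$, then $n$ remains the anchor. If $n=c_j$ with $j\ge1$, then the final anchor exceeds $s_{K_j}(n)\ge w$. Either way, the output is not bad.

We now count comparisons. Let $L=\epsilon^{-2}\ln(1/\delta)\ge1$. Since $16\le\delta^{-2}$, round $k$ uses at most $2(2^k+3)L+1\le9\cdot2^kL$ comparisons. Rounds $0$ and $1$ therefore use at most $27nL$ in total.

Let $Z$ be the number of comparisons in all later rounds if the run is regular, and $0$ otherwise. For $k\ge1$, we have $K_j\le k$ exactly when $j\le\delta^{-2^{k-1}}$, so $1/(m_k+1)\le\delta^{2^{k-1}}$. Lemma 1(ii), applied given $c_0$, yields

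$$\mathbb EZ\le n\sum_{k\ge1}9\cdot2^{k+1}L\,\delta^{2^{k-1}}\le36nL\sum_{u\ge1}u\delta^u=\frac{36\,\delta nL}{(1-\delta)^2}\le64\,\delta nL .$$

By Markov's inequality, $Z\le128nL$ except with probability $\delta/2$. A regular run then uses at most $155nL$ comparisons.

Together with Lemma 5, the three failure probabilities sum to at most $\delta/4+\delta/4+\delta/2=\delta$. □
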